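\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hq}{\widehat{q}}
\newcommand{\seeproof}[1]{\noindent{\bf Proof}. See Appendix~\ref{#1}.\par\medskip}

\title{Approaching the First Best without Road Tolls: Telecommuting, Staggered Work Hours, and Free Residential Choice in Bottleneck Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Telecommuting (TLC) and staggered work hours (SWH) are usually regarded as second-best substitutes for dynamic road pricing. We show that, when priced at the workplace, they can come arbitrarily close to the first best in the long run. The setting is an arbitrary network of point-queue bottlenecks with any number of workplaces. Finitely many types of workers choose whether to telecommute, where to live and work, and their routes and departure times. The types differ in wages and schedule preferences, but they share a value of travel time and a fixed lot size, and have no attachment to any location. We construct a fixed, anonymous scheme consisting of a charge on the clock-in time and a uniform allowance per unit of free-flow time driven. An equilibrium exists, and \emph{every} equilibrium has queues and a welfare loss below any prescribed tolerance. No bound on the lateness penalty is needed, and finitely many official start times, with a fine for missing them, suffice. In a corridor the allowance is unnecessary, so one charge in the city center replaces the time-varying tolls at all bottlenecks. The result can fail if residences are fixed, if the allowance is dropped under route choice, or if the tolerance is zero.

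\medskip
\noindent\textit{Keywords:} bottleneck model, general network, telecommuting, staggered work hours, location choice, queue replacement principle
\end{abstract}

\section{Introduction}
\subsection{Background and Purpose}
Since \citet{Vickrey1969}, the standard remedy for rush-hour queues has been a time-varying toll. On a network, this remedy calls for a separate toll schedule at every bottleneck. Telecommuting (TLC) and staggered work hours (SWH) are attractive because employers can administer them with no roadside equipment. A basic question for transportation planning is how much welfare must be given up by acting at the workplace instead of on the road.

\citet{Sakai2023} brought the two schemes into one model, in which a land market and a telecommuting decision (the long term) interact with departure time choice on a corridor (the short term). For identical workers and a sufficiently small lateness penalty, they solved the model through the queue replacement principle (QRP), which equates equilibrium queueing delays with optimal tolls. They found a paradox. When SWH is added to TLC, remote workers return to the road, workers gain nothing, and total commuting cost may rise. In their model neither scheme carries a price, so queues still ration road space.

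This study asks what the schemes can achieve if they are priced. We let the pay for an office day depend on the clock-in time, and we let employers pay a mileage allowance at a uniform rate. There are two reasons to expect little. First, there is only one price schedule per workplace, while there may be many bottlenecks and many types of workers. Second, prices that support the optimum as one equilibrium can also support poor equilibria, and on a general network there is no closed-form solution with which to check them.

We show that both difficulties are overcome when workers choose where to live. Suppose that there are finitely many types, with a common value of travel time, a fixed lot size, and no preferences over locations. On any point-queue network and for any $\delta>0$, some priced scheme brings every equilibrium within $\delta$ of the first best. Designing the scheme requires knowledge of the network and of the distribution of types. Operating it requires only each commuter's clock-in time and the free-flow time of the route driven. In a corridor, the clock-in time is enough.

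The reason is as follows. With free residential choice, any worker can copy any other worker's trip. The first-best price of a trip then splits into a term for the arrival time, a term for the length of the route, and a term for the residence. The employer can collect the first two, and the land market absorbs the third. Collecting these prices in full would leave workers indifferent among many good and bad patterns. We therefore collect a fraction $1-\eps$ and leave the coordination to queues of order $\eps$. The main difficulty is to exclude equilibria with long queues. We do so by computing the prices for slightly reduced capacities and applying a cut argument in space and time. We then show that the remaining short queues vary slowly, and hence act as tolls.

\subsection{Related Literature and Contributions}
The economics of SWH goes back to \citet{Henderson1981}. \citet{Mun2006} and \citet{Takayama2015} analyzed it at a single bottleneck, the latter including taxes and subsidies on start times. \citet{Fosgerau2013} studied a workplace parking fee as a substitute for a toll, also at a single bottleneck.

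For corridors, \citet{Osawa2018} solved the first-best problem with location choice, and \citet{Fu2022} and \citet{Sakai2024} established the QRP. The latter study also showed that pricing some bottlenecks replaces the queues at those bottlenecks. Most recently, \citet{Sakai2026} extended the QRP to distributed preferred arrival times with location choice, and compared optimal staggering with and without tolls. These QRP results bound the slope of the schedule delay cost by the relative capacity drops along the corridor.

For general networks, \citet{Yang1998} derived optimal link tolls in discrete time, and \citet{Frascaria2022} did so in continuous time for identical users with one origin and one destination. The latter tolls are built from node potentials, which is also the source of the splitting described above. \citet{Frascaria2022} further showed that link tolls cannot always make all equilibria optimal, and they obtained that stronger property by tolling individual lanes. With several fixed origin--destination pairs and fixed inflows, link tolls may fail to support the optimum even as one equilibrium \citep{Graf2025}.

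To our knowledge, it has not been shown before that workplace instruments can approach the first best on a network. The contributions of this study are the following.
\begin{itemize}
\item Under the assumptions above, a clock-in charge and a uniform mileage allowance make every equilibrium nearly first best on any network, with no bound on the lateness penalty (Theorem~\ref{thm:main}).
\item In a corridor, the charge alone suffices (Theorem~\ref{thm:corridor}). In both cases it can be administered through finitely many official start times and a fine (Theorem~\ref{thm:menu}).
\item Examples show that none of the positive tolerance, the allowance, and free residential choice can be removed from Theorem~\ref{thm:main} (Theorem~\ref{thm:limits}).
\end{itemize}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:opt} characterizes the optimum and builds the scheme from it. Section~\ref{sec:eq} analyzes the resulting equilibria, Section~\ref{sec:welfare} states the welfare theorems, and Section~\ref{sec:concl} concludes.

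\section{Model}\label{sec:model}
We extend the integrated model of \citet{Sakai2023} to a general network and heterogeneous workers, and add workplace prices. Appendix~\ref{app:notation} collects the notation.

\subsection{Network and Workers}
The network is a finite directed graph. Link $e$ has a bottleneck of capacity $\mu_e>0$ at its entrance and a free-flow travel time $f_e>0$. The residential locations $\mathcal I$ and the workplaces $\mathcal J$ are disjoint sets of nodes. Location $i$ has $A_i>0$ units of land, owned by an absentee landlord. A route $p$ is any directed walk from a location $i(p)$ to a workplace $j(p)$; drivers are not forbidden to repeat links. Its free-flow time is $F_p$.

There are $Q_g>0$ workers of each type $g$ in a finite set $\mathcal G$. Each occupies one unit of land, and $Q\equiv\sum_gQ_g\le\sum_iA_i$. Any worker may live anywhere, and all have value of travel time $1$. A worker of type $g$ earns $\theta^R_g$ remotely and $\theta^O_{gj}$ at workplace $j$, where clocking in at time $s$ entails a schedule delay cost $\widehat c_{gj}(s)$. Under SWH, $\widehat c_{gj}$ is the lower envelope of the costs for the start times open to that type. The gain from an office day, before travel costs, is
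\begin{equation}
v_{gj}(s)\equiv\theta^O_{gj}-\theta^R_g-\widehat c_{gj}(s),\qquad s\in\mathbb R.
\end{equation}
A commuter who arrives at time $t$ may wait and clock in at any $s\ge t$, at a cost $\omega(s-t)$, where $0<\omega<1$. The following assumption is maintained throughout.

\begin{assumption}\label{asm:v}
Each $v_{gj}$ is locally Lipschitz, tends to $-\infty$ as $|s|\to\infty$, and satisfies $v_{gj}(s')-v_{gj}(s)\le\omega(s'-s)$ for $s'\ge s$.
\end{assumption}

For piecewise linear costs with earliness and lateness penalties $\beta,\gamma>0$, this says only that $\beta\le\omega$. It does not restrict $\gamma$. Without prices nobody gains by waiting, but we allow it because commuters might wait to avoid a charge. We write $\bar v\equiv\max\{1,\max_{g,j,s}v_{gj}(s)\}$.

\begin{definition}[Priced scheme]
A priced scheme $(a,m)$ consists of continuous functions $a_j$, bounded below, and a rate $m\in[0,1)$. A commuter who drives route $p$ and clocks in at time $s$ pays $a_{j(p)}(s)$ and receives the mileage allowance $mF_p$.
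\end{definition}

The level of $a_j$ acts as a bonus for TLC, and its variation acts as a wage differential among start times. Payments do not depend on the worker's type or on traffic conditions. On a tree directed toward the workplace, the allowance depends only on the home address.

\subsection{Short-term Model}
A flow $q$ assigns an integrable, compactly supported departure rate $q_{gp}(\tau)\ge0$ to each type and route, with finitely many routes in use. We call $(g,p,\tau)$ a trip and abbreviate $\sum_{g,p}\int\varphi\,q_{gp}\dd\tau$ as $\int\varphi\dd q$. Indices that are determined by the trip are often omitted.

Let $Y_e$ be the cumulative inflow to link $e$ and $y_e$ its rate. A vehicle that enters at time $z$ is delayed by
\begin{equation}\label{eq:w}
w_e(z)=\max_{z'\le z}\left\{\frac{Y_e(z)-Y_e(z')}{\mu_e}-(z-z')\right\},
\end{equation}
leaves the bottleneck at $\sigma_e(z)\equiv z+w_e(z)$, and reaches the next node at $\sigma_e(z)+f_e$. Since $f_e>0$, these rules determine all inflows by induction over time. Let $T_p(\tau)$ be the arrival time on route $p$, and $W_p(\tau)\equiv T_p(\tau)-\tau-F_p$ the total queueing delay.

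We use the standard properties of point queues \citep[e.g.,][Section~2]{Cominetti2015}. The delay $w_e$ is absolutely continuous with compact support, $\sigma_e$ is nondecreasing, and almost everywhere
\begin{equation}\label{eq:queue}
y_e=\mu_e\dot\sigma_e\ \text{ if }w_e>0,\qquad y_e\le\mu_e\text{ and }\dot\sigma_e=1\ \text{ if }w_e=0.
\end{equation}
Thus at most $\mu_e|B|$ vehicles leave the bottleneck during a set of times $B$. Exactly $\mu_e|B|$ leave if $B$ is covered by intervals $[z,\sigma_e(z)]$ with $w_e(z)>0$.

The gain from a trip before rent is
\begin{align}
U_{gp}(\tau)&\equiv V_{gj}(T_p(\tau))-(1-m)F_p-W_p(\tau),\\
V_{gj}(t)&\equiv\max_{s\ge t}\{v_{gj}(s)-a_j(s)-\omega(s-t)\}.\label{eq:V}
\end{align}
Commuters clock in at a maximizer of \eqref{eq:V}, and our results hold however ties are broken. The function $V_{gj}$ is continuous, and $V_{gj}(t)-\omega t$ is nonincreasing.

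\subsection{Long-term Model}
Let $N_g$ and $X_i$ be the numbers of commuters of type $g$ and from location $i$. Let $r_i$ be the land rent and $\rho_g$ the utility of type $g$ in excess of $\theta^R_g$. The telecommuting choice and the land market require
\begin{align}
&\rho_g\ge0,\quad N_g\le Q_g,\quad \rho_g(Q_g-N_g)=0&&\forall g\in\mathcal G,\label{eq:pop}\\
&r_i\ge0,\quad X_i\le A_i,\quad r_i(A_i-X_i)=0&&\forall i\in\mathcal I.\label{eq:land}
\end{align}
Remote workers occupy the land left by commuters, whose rent is zero.\footnote{\citet{Sakai2023} allow any office work ratio $h\in[0,1]$. Utility is linear in $h$, so an interior ratio is chosen only at zero rent and under indifference. It is then equivalent to a share $h$ of those workers commuting every day.}

\subsection{Integrated Equilibrium and First Best}
\begin{definition}[Integrated equilibrium]
An equilibrium under $(a,m)$ is a triple $(q,\rho,r)$ that satisfies \eqref{eq:pop}, \eqref{eq:land}, and
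\begin{equation}\label{eq:choice}
U_{gp}(\tau)-r_{i(p)}\le\rho_g\quad\text{for all trips, with equality $q$-almost everywhere.}
\end{equation}
\end{definition}

\begin{proposition}\label{pro:exist}
Every priced scheme has an equilibrium.
\end{proposition}
\seeproof{prf:exist}

Rents, charges, and allowances are transfers. The social surplus, relative to universal remote work, is therefore
\begin{equation}
S(q)\equiv\int\{v(s)-\omega(s-T)-F-W\}\dd q,
\end{equation}
where $s$ is the clock-in time. The \emph{first best} $S^*$ is the supremum of $S$ over all flows with $N_g\le Q_g$ and $X_i\le A_i$, with or without queues. By Assumption~\ref{asm:v}, a planner can take $s=T$.

\section{Optimum and Construction of the Scheme}\label{sec:opt}
\subsection{Solution to the Optimum Problem}
For a capacity margin $\eta\in[0,1)$, consider the queue-free problem
\begin{align*}
\text{[SO($\eta$)]}\qquad\max_{q}\quad&\int\{v_{gj}(\tau+F_p)-F_p\}\dd q\\
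\text{s.t.}\quad&y^0_e(z)\le(1-\eta)\mu_e,\qquad N_g\le Q_g,\qquad X_i\le A_i.
\end{align*}
Here $y_e^0$ is the inflow rate to link $e$ when all vehicles travel at free flow. The constraints apply to all $e$, $g$, and $i$, and almost all $z$.

A \emph{corridor} is the network with one workplace $0$, locations $1,\dots,I$, and a link from $i$ to $i-1$ for each $i$. Its capacities need not be ordered. We write $F_i$ for the free-flow time from location $i$.

\begin{lemma}\label{lem:ref}
[SO($\eta$)] has a solution $\hq$, with totals $\widehat N_g$ and $\widehat X_i$. There are $u_g\ge0$ with $u_g(Q_g-\widehat N_g)=0$ such that $\hq$-almost every trip, with $t=\tau+F_p$, satisfies
\begin{equation}\label{eq:bid}
v_{gj}(t)-u_g=\max_{g'}\{v_{g'j}(t)-u_{g'}\}\ge F_p.
\end{equation}
In a corridor, let $i^*$ be the farthest location with $\widehat X_i>0$, or $i^*=1$ if $\hq=0$. Then $\widehat X_i=A_i$ for $i<i^*$, and \eqref{eq:bid} holds with $F_{i^*}$ on the right-hand side.
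\end{lemma}
\seeproof{prf:ref}

The next result shows that a planner loses nothing by forbidding queues. It is the counterpart, for our model, of the no-waiting theorems of \citet{Fleischer2007} and \citet{Frascaria2022}.

\begin{proposition}\label{pro:fb}
The value of [SO(0)] is $S^*$. Consequently, $S(\hq)\ge(1-\eta)S^*$.
\end{proposition}
\seeproof{prf:fb}

\subsection{Construction of the Scheme}
Fix $\eta\in(0,1)$, and take $\hq$ and $u$ from Lemma~\ref{lem:ref}. We call $\hq$ the reference flow. For $0<\eps\le1/2$, set
\begin{equation}\label{eq:scheme}
P_j(s)\equiv\max\Big\{P_0,\ \max_g\{v_{gj}(s)-u_g\}\Big\},\qquad a_j(s)\equiv(1-\eps)\{P_j(s)-P_0\}.
\end{equation}
We use two versions:
\begin{itemize}
\item the \emph{network scheme}, with $P_0=0$ and $m=1-\eps$;
\item the \emph{corridor scheme}, defined only in a corridor, with $P_0=F_{i^*}$ and $m=0$.
\end{itemize}
In both versions the charge is nonnegative, Lipschitz, and zero outside a bounded period.

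Let $\Lambda_{gj}\equiv P_j+u_g-v_{gj}\ge0$, and let $\mathcal T_{gj}\equiv\{s:\Lambda_{gj}(s)=0\}$ be the time window of type $g$ at workplace $j$. By Lemma~\ref{lem:ref}, almost every reference trip arrives within its window. Substituting \eqref{eq:scheme} into \eqref{eq:V} gives $V_{gj}=R_{gj}+(1-\eps)(u_g+P_0)$, where
\begin{equation}\label{eq:R}
R_{gj}(t)\equiv\max_{s\ge t}\{\eps v_{gj}(s)-(1-\eps)\Lambda_{gj}(s)-\omega(s-t)\}.
\end{equation}
By Assumption~\ref{asm:v},
\begin{equation}\label{eq:Rprop}
R_{gj}\le\eps v_{gj}\ \text{ with equality on }\mathcal T_{gj},\qquad R_{gj}(t)-\omega t\ \text{ is nonincreasing.}
\end{equation}
The following lemma allows us to treat both versions together.

\begin{lemma}\label{lem:red}
For every equilibrium under either scheme, there are numbers $\lambda_g$ and $\kappa_i$ such that
\begin{equation}\label{eq:C1}
\kappa_{i(p)}+\eps F_p+W_p(\tau)\ \ge\ \lambda_g+R_{gj}(T_p(\tau))
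\end{equation}
for all trips, with equality $q$-almost everywhere, and
\begin{equation}\label{eq:C2}
\lambda_g(\widehat N_g-N_g)\ge0,\qquad\kappa_i(X_i-\widehat X_i)\ge0\qquad\forall g\in\mathcal G,\ \forall i\in\mathcal I.
\end{equation}
\end{lemma}
\seeproof{prf:red}

\section{Equilibrium under the Priced Scheme}\label{sec:eq}
In this section $\eta$, $\hq$, and $u$ are fixed, and $q$ is any equilibrium flow under either scheme. Constants may depend on the fixed data, but not on $\eps$ or $q$. Likewise, $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly over equilibria.

\subsection{Size of the Queues}
\begin{proposition}\label{pro:cut}
There is a constant $C$ such that $w_e(z)\le C\eps$ for all $e$ and $z$. Moreover, $W\le C\eps$ and $R(T)\ge-C\eps$ for $q$-almost every trip.
\end{proposition}
\seeproof{prf:cut}

This is the central step. Its idea is to send test vehicles along the reference trips through the equilibrium traffic, and to mark the last long queue that each one meets. The marked bottlenecks discharge at capacity. The commuters whom they discharge cannot meet another long queue, since otherwise a worker could profit by moving to such a commuter's residence, starting the same trip, and finishing along the reference route. The marked bottlenecks thus form a cut that each commuter crosses at most once. The reference flow uses at most a fraction $1-\eta$ of this cut, yet by \eqref{eq:C2} it must carry at least as many workers as the equilibrium does. Hence there are no long queues.

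\subsection{Approximate Queue Replacement}
A queue differs from a toll in that it shifts the times at which a vehicle passes other bottlenecks. These shifts are of order $\eps$, but so are the incentives that the scheme leaves in place. We therefore also need the delays to vary slowly.

\begin{lemma}\label{lem:slow}
For every link $e$ and every fixed bounded interval $J$, $\int_J|\dot w_e|\dd z=o(1)$.
\end{lemma}
\seeproof{prf:slow}

The proof is in the spirit of the potential function argument of \citet{Cominetti2022} for the long-run behavior of dynamic equilibria. With this lemma, the delays $w_e/\eps$ can play the role of tolls in a duality argument. Define
\begin{equation}
\underline S(q)\equiv\int\{R(T)/\eps-F-W\}\dd q.
\end{equation}

\begin{proposition}\label{pro:qrp}
$S(q)\ge\underline S(q)\ge S(\hq)-o(1)$.
\end{proposition}
\seeproof{prf:qrp}

\section{Welfare Comparison}\label{sec:welfare}
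We now compare the equilibria with the first best. All statements refer to the model of Section~\ref{sec:model}.

\subsection{General Networks}
\begin{theorem}\label{thm:main}
On any network and for any $\delta>0$, there is a priced scheme under which an equilibrium exists and every equilibrium has the following properties:
(i) no bottleneck ever has a queueing delay above $\delta$;
(ii) the social surplus is at least $S^*-\delta$;
(iii) total allowances exceed total charges by at most $\delta$.
\end{theorem}
\seeproof{prf:main}

Hence no system of road tolls can outperform workplace prices by more than an arbitrarily small margin.

\subsection{Corridor Networks}
\begin{theorem}\label{thm:corridor}
In a corridor, the scheme in Theorem~\ref{thm:main} can be taken to be a single nonnegative clock-in charge, with no mileage allowance.
\end{theorem}
\seeproof{prf:main}

For the identical workers of \citet{Sakai2023}, the charge \eqref{eq:scheme} is
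\begin{equation}
a(s)=(1-\eps)\max\{0,\ \theta^O-\theta^R-u-F_{i^*}-\widehat c(s)\}.
\end{equation}
This has the shape of one Vickrey toll, yet it nearly removes the queues at all $I$ bottlenecks. It also shows that the waste behind their paradox is avoidable. Adding start times raises $v$ pointwise and cannot lower $S^*$. If the charge is recomputed, the new first best is approached with negligible queues, however many remote workers return.

\subsection{Finitely Many Start Times}
A \emph{finite menu} consists of official start times $t_1,\dots,t_K$, charges $a_{jk}$, and a fine rate $\Gamma$. A commuter who selects $t_k$ and clocks in at time $s$ pays $a_{jk}+\Gamma|s-t_k|$.

\begin{theorem}\label{thm:menu}
In Theorems~\ref{thm:main} and~\ref{thm:corridor}, existence and properties (i) and (ii) can be obtained with the charge given by a finite menu of equally spaced start times.
\end{theorem}
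\seeproof{prf:menu}

\subsection{Limits of Workplace Prices}
\begin{theorem}\label{thm:limits}
There are examples with one workplace and at most two links showing each of the following.
(i) No priced scheme makes every equilibrium attain $S^*$ exactly.
(ii) With two parallel routes and any $\bar m<1$, the welfare loss is bounded away from zero over all equilibria of all schemes with $m\le\bar m$.
(iii) If each type is tied to one location, the loss relative to the first best with those residences is bounded away from zero over all equilibria of all schemes.
\end{theorem}
\seeproof{app:examples}

Part (iii) shows that Theorem~\ref{thm:main} is a long-term result. It cannot be obtained from a model of departure time choice alone.

\section{Conclusions}\label{sec:concl}
This study examined whether TLC and SWH, priced at the workplace, can take the place of dynamic road tolls. With free residential choice and a common value of travel time, they can do so up to any positive tolerance, on every point-queue network and in every equilibrium. A general network requires a mileage allowance as well, whereas a corridor requires only a clock-in charge.

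Several limitations remain. The scheme leaves incentives of order $\eps$, so differences in the value of time or attachments to a neighborhood could override them. It would be useful to know the attainable welfare when such differences are small. The constant in Proposition~\ref{pro:cut} is very large and grows with the number of types. Our proof therefore gives no practical value of $\eps$ and does not cover a continuum of types. Finally, queue spillback and the productivity effects of working at the same time lie outside the model.

\appendix
\section{List of Notation}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\hline
$\mu_e,\ f_e,\ F_p$ & Capacity; free-flow times of a link and of a route\\
$Q_g,\ A_i;\ N_g,\ X_i$ & Population and land; commuters by type and by location\\
$\tau,\ t,\ s$ & Departure, arrival, and clock-in times\\
$v_{gj},\ \omega$ & Gain from an office day; unit cost of waiting to clock in\\
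$w_e,\ \sigma_e;\ W_p,\ T_p$ & Bottleneck delay and exit time; route delay and arrival time\\
$a_j,\ m;\ \rho_g,\ r_i$ & Charge and allowance rate; excess utility and rent\\
$\eta,\ \eps$ & Capacity margin; share of the prices left uncollected\\
$\hq,\ u_g,\ \mathcal T_{gj}$ & Reference flow, its multipliers, and time windows\\
$R_{gj},\ \lambda_g,\ \kappa_i$ & Terms of the reduced equilibrium condition \eqref{eq:C1}\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorems and Lemmas}
Throughout, $\bar\mu\equiv\sum_e\mu_e$, which bounds the total arrival rate, and $x^+\equiv\max\{x,0\}$.

\subsection{Proof of Proposition~\ref{pro:exist}}\label{prf:exist}
We follow the usual method of capping departure rates and showing that the cap does not bind \citep[cf.][]{Bressan2013,Han2013}.

\emph{Step 1: bounds.} Let $\bar V\equiv\max\{0,\max_{g,j,t}V_{gj}(t)\}$. The inequality $U\ge0$ forces $(1-m)F\le\bar V$, $W\le\bar V$, and $V(T)\ge0$. Also, $V(t)\to-\infty$ as $|t|\to\infty$. Hence there are a finite route set $\mathcal P_0$ and a compact interval $\mathcal T_0$ such that, under any flow, $U_{gp}(\tau)<0$ unless $p\in\mathcal P_0$ and $\tau$ is interior to $\mathcal T_0$.

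We have $U=V(T)-T+\tau+mF$. Commuters who depart on route $p$ during $[\tau,\tau']$ arrive during $[T_p(\tau),T_p(\tau')]$, at a rate of at most $\bar\mu$. Thus
\begin{equation}\label{eq:rate}
U_{gp}(\tau')-U_{gp}(\tau)\le(\tau'-\tau)-\frac{1-\omega}{\bar\mu}\int_\tau^{\tau'}q_{gp}.
\end{equation}
Fix $\bar q>\bar\mu/(1-\omega)$. Let $\mathcal Q\subset L^2$ be the set of flows on $\mathcal G\times\mathcal P_0\times\mathcal T_0$ with rates at most $\bar q$.

\emph{Step 2: continuity.} If $q^n\to q$ weakly in $\mathcal Q$, then $w^n_e\to w_e$ uniformly. To see this, let $f\equiv\min_ef_e$, and suppose that the claim holds on $(-\infty,z_0]$, as it does for $z_0=\min\mathcal T_0$. The time at which a trip enters any of its links, capped at $z_0+f$, depends only on the delays up to $z_0$, and it does so continuously. These capped times therefore converge uniformly in $\tau$, and their distributions converge weakly. Since $Y_e$ is continuous and each $Y_e^n$ is monotone, $Y^n_e\to Y_e$ uniformly on $(-\infty,z_0+f/2]$. By \eqref{eq:w}, so do the delays. All flows in $\mathcal Q$ leave the network by a common time, so finitely many such steps prove the claim.

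\emph{Step 3: existence.} We use a theorem of Br\'ezis, as stated in \citet[Section~5]{Cominetti2015}. If $\mathcal K$ is a nonempty, closed, bounded, convex subset of a Hilbert space and $\mathcal A$ is weak-to-strong continuous on $\mathcal K$, then some $x\in\mathcal K$ satisfies $\langle\mathcal Ax,x'-x\rangle\ge0$ for all $x'\in\mathcal K$. By Step 2, this applies to
\[
\mathcal K=\mathcal Q\times[0,\bar V+1]^{\mathcal G}\times[0,\bar V+1]^{\mathcal I},\qquad
\mathcal A(q,\rho,r)=(G_{gp},\ Q_g-N_g,\ A_i-X_i),
\]
where $G_{gp}\equiv\rho_g+r_{i(p)}-U_{gp}$.

At a solution, $q=0$ almost everywhere on $\{G>0\}$, and $q=\bar q$ almost everywhere on $\{G<0\}$. If $\rho_g=\bar V+1$, then $N_g=0<Q_g$, which forces $\rho_g=0$, a contradiction. The same applies to $r_i$. The upper bounds are thus slack, and \eqref{eq:pop} and \eqref{eq:land} follow. Finally, suppose that $(\tau,\tau')$ is a component of $\{G_{gp}<0\}$. By Step 1, it lies in $\mathcal T_0$ and $G_{gp}$ vanishes at both ends. Since $q_{gp}=\bar q$ on this interval, \eqref{eq:rate} gives $U_{gp}(\tau')<U_{gp}(\tau)$, a contradiction. Hence \eqref{eq:choice} holds.\hfill$\square$

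\subsection{Proof of Lemma~\ref{lem:ref}}\label{prf:ref}
Deleting trips preserves feasibility. We may therefore restrict [SO($\eta$)] to the compact set $\Omega$ of trips with $v_{gj}(\tau+F_p)\ge F_p$, which involves finitely many routes. Feasible rates are bounded by $\bar\mu$, so the feasible set is weakly compact in $L^2$ and a solution $\hq$ exists.

The zero flow satisfies the constraints $N_g\le Q_g$ strictly. By the Lagrange multiplier theorem for convex programs \citep[Section~8.3]{Luenberger1969}, there are $u_g\ge0$ with $u_g(Q_g-\widehat N_g)=0$ such that $\hq$ maximizes $\int(v-u_g-F)\dd q$ subject to the capacity and land constraints alone. Changing the type of a trip, or deleting it, preserves those constraints. This gives \eqref{eq:bid}.

In a corridor, moving commuters from $i^*$ to $i<i^*$ at unchanged arrival times raises no link flow and gains $F_{i^*}-F_i>0$ per commuter. Hence $\widehat X_i=A_i$. Suppose that a positive mass of trips from $i$ had $v-u_g<F_{i^*}$. Deleting some of them, and moving equally many commuters from $i^*$ to $i$, would gain $F_{i^*}-(v-u_g)>0$ per commuter. This is impossible.\hfill$\square$

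\subsection{Proof of Proposition~\ref{pro:fb}}\label{prf:fb}
Let $S^0\le S^*$ be the value of [SO(0)]. We use dual potentials of the kind employed by \citet{Frascaria2022}. A potential $\pi$ assigns to each node $n$ a continuous, compactly supported function $\pi_n:\mathbb R\to[0,\bar v]$. Within this proof, $u,r\ge0$ are arbitrary vectors. Call $(\pi,u,r)$ admissible if $\pi_i\le r_i$ and $\pi_j+u_g\ge v_{gj}$ for all $i$, $j$, and $g$. Define
\[
\Phi(\pi,u,r)\equiv\sum_gu_gQ_g+\sum_ir_iA_i+\sum_{e=(n,n')}\mu_e\int[\pi_{n'}(z+f_e)-\pi_n(z)-f_e]^+\dd z.
\]

\emph{Step 1: upper bound.} For an admissible triple, every trip satisfies $v(T)-u_g-r_i\le\pi_j(T)-\pi_i(\tau)$. Split the right-hand side into the increments of $\pi$ along links and its increments while queueing at their tail nodes. Exit rates are at most $\mu_e$. Integrating, we obtain $S(q)\le\Phi$ for any flow with $N_g\le Q_g$ and $X_i\le A_i$, provided that either $q$ has no queues or every $\pi_n$ has slope at most $1$. In particular, $\Phi\ge S^0$ for every admissible triple.

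\emph{Step 2: a nearly optimal potential.} Attach multipliers $u$, $r$, and continuous compactly supported tolls $\phi_e\ge0$ to the constraints of [SO(0)]. Let $q$ range over the nonnegative measures on $\Omega$ of mass at most $Q$. This set is convex and weakly compact, and any member that satisfies the capacity constraints has a density. The Lagrangian is affine in each argument and continuous in $q$, so the maximum and the infimum can be exchanged \citep{Fan1953}. For any $\zeta>0$, we obtain multipliers with
\[
\sum_gu_gQ_g+\sum_ir_iA_i+\sum_e\mu_e\int\phi_e\dd z+Q\nu\le S^0+\zeta,
\]
where $\nu$ is the largest value of $(v-F-u_g-r_i-\text{tolls})^+$ over free-flow trips. Adding $\nu$ to every $u_g$, we may assume $\nu=0$.

Let $\pi_n(z)$ be the maximum of $0$ and of $v-u_g-F-\text{tolls}$, taken over all types and all free-flow walks, possibly empty, from node $n$ at time $z$ to a workplace. Only finitely many walks matter, so $\pi$ is a potential. It is admissible, and $\pi_{n'}(z+f_e)-\pi_n(z)-f_e\le\phi_e(z)$. Thus $\Phi\le S^0+\zeta$.

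\emph{Step 3: limiting the slope.} Keep $u$ and $r$ fixed. For $h>0$, define
\[
\pi^\vee\equiv\max\{\pi,\ \pi(\cdot+h)-h\},\qquad\pi^\wedge\equiv\min\{\pi,\ \pi(\cdot-h)+h\}.
\]
Both are admissible potentials, because $v(t-h)+h\ge v(t)$. The function $(x,x')\mapsto[x-x'-f_e]^+$ is submodular. Moreover, $\Phi$ is unchanged when all $\pi_n$ are shifted equally in time or in value, and $\min\{\pi,\pi(\cdot+h)-h\}=\pi^\wedge(\cdot+h)-h$. Therefore $\Phi(\pi^\vee)+\Phi(\pi^\wedge)\le2\Phi(\pi)$. Since $\Phi(\pi^\wedge)\ge S^0$, replacing $\pi$ by $\pi^\vee$ at most doubles $\Phi-S^0$.

Fix an integer $k\ge1$, put $d\equiv2^{-k}\bar v$, and make this replacement successively for $h=d,2d,\dots,2^{k-1}d$. The result is
\[
\widetilde\pi(z)=\max_{0\le l<2^k}\{\pi(z+ld)-ld\},\qquad\Phi(\widetilde\pi)\le S^0+2^k\zeta,
\]
where $l$ is an integer. Since $0\le\pi\le2^kd$, we have $\widetilde\pi(z+d)\le\widetilde\pi(z)+d$. The average $d^{-1}\int_{z-d}^z\widetilde\pi$ therefore has slope at most $1$. It is admissible once each $u_g$ is raised by $d$, and by convexity the averaging does not increase the integrals in $\Phi$. Step 1 now gives $S^*\le S^0+2^k\zeta+Qd$. Letting $\zeta\to0$ and then $k\to\infty$ proves $S^*=S^0$.

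Finally, multiplying a solution of [SO(0)] by $1-\eta$ gives a feasible flow for [SO($\eta$)].\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:red}}\label{prf:red}
Set $\lambda_g\equiv(1-\eps)u_g-\rho_g$. Set $\kappa_i\equiv r_i$ for the network scheme, and $\kappa_i\equiv r_i+(1-\eps)(F_i-F_{i^*})$ for the corridor scheme. Then \eqref{eq:C1} is a rearrangement of \eqref{eq:choice}.

If $\lambda_g>0$, then $u_g>0$, so $\widehat N_g=Q_g\ge N_g$. If $\lambda_g<0$, then $\rho_g>0$, so $N_g=Q_g\ge\widehat N_g$. If $\kappa_i>0$, then either $r_i>0$ and $X_i=A_i$, or the scheme is the corridor scheme, $i>i^*$, and $\widehat X_i=0$. If $\kappa_i<0$, then the scheme is the corridor scheme and $i<i^*$, so $\widehat X_i=A_i$. Each case gives \eqref{eq:C2}.\hfill$\square$

\subsection{Proof of Proposition~\ref{pro:cut}}\label{prf:cut}
We discard null sets of trips. In particular, every equilibrium trip satisfies \eqref{eq:C1} with equality and belongs to a pair $(g,i)$ of positive mass. Let $L\ge1$ bound the number of links on a reference route.

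For a reference trip of type $g$ on route $p$ with free-flow arrival time $t$, its \emph{probe} is a massless vehicle that follows $p$ through the equilibrium queues and arrives at $t$. A suitable departure time exists because $T_p$ is continuous and onto, and we take the earliest one. By \eqref{eq:bid} and \eqref{eq:Rprop}, $R_{gj}(t)=\eps v_{gj}(t)\ge\eps F_p$. By \eqref{eq:C1}, the total delay of the probe is therefore at least $\lambda_g-\kappa_i$.

The \emph{level} of an equilibrium commuter at any point of the trip is $\kappa_i$, plus the delay so far, plus $\eps$ times the free-flow time so far. It never decreases, and it ends at $\lambda_g+R(T)\le\lambda_g+\eps\bar v$.

\emph{Step 1: choice of a scale.} Put
\[
M\equiv\lceil8L/\eta\rceil,\qquad D\equiv LM^M+1,\qquad n\equiv|\mathcal G|+|\mathcal I|.
\]
The $n$ numbers $\lambda_g,\kappa_i$ have fewer than $n^2$ positive differences. Hence, for some $b=\eps\bar vD^l$ with integer $0\le l<n^2$, no difference lies in $(b,Db]$. Call an equilibrium trip \emph{costly} if $\lambda_g-\kappa_i>b$. Any other equilibrium trip satisfies $W\le2b$ and $R(T)\ge-b$.

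We will show that there are no costly trips. It then follows that $w_e\le2b$ everywhere. Indeed, on a component of $\{w_e>2b\}$ there is no inflow, so $\dot w_e=-1$, although $w_e=2b$ at its left end. The proposition thus holds with $C=2\bar vD^{n^2}$.

\emph{Step 2: crossing trips.} Suppose that costly trips exist. Let $\lambda^*$ be the largest $\lambda_g$ among them, and put $h\equiv\lambda^*-b$. By Step 1,
\begin{equation}\label{eq:gap}
\text{no $\lambda_g$ or $\kappa_i$ lies in }[\,h-LM^Mb,\ h).
\end{equation}
Call a trip \emph{crossing} if $\kappa_i<h\le\lambda_g$. Let $Z$ and $\widehat Z$ be the masses of crossing trips in $q$ and $\hq$. Every costly trip has $\kappa_i<\lambda^*-b=h$, so $Z>0$. Equilibrium trips satisfy $\kappa_i\le\lambda_g+b$, so by \eqref{eq:gap} none has $\lambda_g<h\le\kappa_i$. Therefore
\begin{equation}\label{eq:balance}
0<Z=\sum_{\lambda_g\ge h}N_g-\sum_{\kappa_i\ge h}X_i\ \le\ \sum_{\lambda_g\ge h}\widehat N_g-\sum_{\kappa_i\ge h}\widehat X_i\ \le\ \widehat Z.
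\end{equation}
If $h>0$, the middle inequality follows term by term from \eqref{eq:C2}. If $h\le0$, use $\sum_gN_g=\sum_iX_i$ to rewrite its left-hand side as $\sum_{\kappa_i<h}X_i-\sum_{\lambda_g<h}N_g$. Do the same on the right, and apply \eqref{eq:C2} again.

\emph{Step 3: the cut.} By \eqref{eq:gap}, the probe of a crossing reference trip has a total delay above $LM^Mb$, and hence a delay above $M^Mb$ on some link. Its link delays meet at most $L$ of the $M$ intervals $(M^{k-1}b,M^kb]$, $k=1,\dots,M$. For some $k$, the crossing probes with no delay in the $k$th interval thus have mass at least
\[
(1-L/M)\widehat Z\ge(1-\eta/8)\widehat Z.
\]
Keep only these probes, and put $\Delta\equiv M^kb\ge8b$.

For each kept probe, mark the last passage at which its delay exceeds $\Delta$. Let $e$ be the link and $x$ the time at which the probe leaves that bottleneck. Its remaining delay $d$ satisfies
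\begin{equation}\label{eq:d}
0\le d\le L\Delta/M\le\eta\Delta/8.
\end{equation}
Let $B_e$ be the union of the intervals $(x-\Delta/4,x)$ over the probes marked on $e$. Each interval lies within the time that its probe spends in the queue. Hence exactly $\mu_e|B_e|$ equilibrium vehicles leave bottleneck $e$ during $B_e$.

\emph{Step 4: each commuter passes the cut at most once.} Consider an equilibrium commuter who leaves bottleneck $e$ at a time $x'\in(x-\Delta/4,x)$, where $x$ belongs to a probe marked on $e$. This commuter entered before the probe did, and so was delayed on $e$ by more than $3\Delta/4>2b$. The trip is therefore costly, and its final level is at most
\begin{equation}\label{eq:top}
\lambda^*+b=h+2b\le h+\Delta/4.
\end{equation}

Let $\ell$ be the commuter's level at time $x'$. Let the probe have type $g$, route $p$, arrival time $t$, and remaining free-flow time $F'\le F_p$, so that $t=x+F'+d$. A worker of type $g$ can live where the commuter lives, copy the commuter's trip up to time $x'$, and then follow the rest of $p$. By the first-in-first-out rule, this worker arrives at some $t'\le t$. For this trip, \eqref{eq:C1} and \eqref{eq:Rprop} give
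\[
\ell+\eps F'+(t'-x'-F')\ \ge\ \lambda_g+R_{gj}(t')\ \ge\ h+\eps F_p-(t-t').
\]
Hence
\begin{equation}\label{eq:level}
\ell\ge h-(x-x')-d\ge h-3\Delta/8.
\end{equation}

By \eqref{eq:top} and \eqref{eq:level}, the commuter's remaining delay is at most $5\Delta/8$. Every passage through the cut has a delay above $3\Delta/4$, so there is no later one. Moreover, the commuter's own type $g'$ satisfies $\lambda_{g'}\ge\ell-b\ge h-\Delta/2$, and thus $\lambda_{g'}\ge h$ by \eqref{eq:gap}. Being costly, the trip is crossing. We conclude that
\begin{equation}\label{eq:count}
\sum_e\mu_e|B_e|\le Z.
\end{equation}

\emph{Step 5: contradiction.} At free flow, the reference trip of a kept probe passes its marked bottleneck at time $t-F'=x+d$. By \eqref{eq:d}, this time lies in the set obtained by closing each component of $B_e$ and extending it to the right by $\eta\Delta/8$. The components have length at least $\Delta/4$, so that set has measure at most $(1+\eta/2)|B_e|$. The capacity constraints of [SO($\eta$)] and \eqref{eq:count} now give
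\[
(1-\eta/8)\widehat Z\le(1-\eta)(1+\eta/2)\sum_e\mu_e|B_e|\le(1-\eta/2)Z.
\]
This contradicts \eqref{eq:balance}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:slow}}\label{prf:slow}
By \eqref{eq:queue}, almost no vehicle enters link $e$ at a time when $\dot\sigma_e$ is undefined or zero. Arrival times have a bounded density, and $R$ is differentiable almost everywhere by \eqref{eq:Rprop}. Thus, for almost every equilibrium trip, $\dot R(T)$ exists and $\dot T_p=\prod_k\dot\sigma_{e_k}(z_k)$, where $z_k$ is the time of entry to the $k$th link $e_k$.

By \eqref{eq:C1}, the departure time of such a trip minimizes $T_p(\tau)-\tau-R(T_p(\tau))$. Hence $(1-\dot R(T))\dot T_p=1$. Since $\dot R\le\omega$,
\[
\sum_k\log\dot\sigma_{e_k}(z_k)=-\log(1-\dot R(T))\le\frac{\dot R(T)^+}{1-\omega}.
\]
Integrate this over $q$. By \eqref{eq:queue}, the left-hand side becomes $\sum_e\mu_e\int\dot\sigma_e\log\dot\sigma_e\dd z$, in which the negative parts are integrable. Put $H(x)\equiv x\log x-x+1\ge0$. Because $\int(\dot\sigma_e-1)\dd z=\int\dot w_e\dd z=0$, we obtain
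\begin{equation}\label{eq:entropy}
\sum_e\mu_e\int H(\dot\sigma_e)\dd z\le\frac1{1-\omega}\int\dot R(T)^+\dd q.
\end{equation}

We claim that the right-hand side is $o(1)$. By \eqref{eq:Rprop}, $\dot R_{gj}=\eps\dot v_{gj}\le\eps$ almost everywhere on $\mathcal T_{gj}$. Trips that arrive within their windows thus contribute at most $\eps Q$ to the integral. For the other trips, define
\[
\Lambda^\circ_{gj}(t)\equiv\min_{s\ge t}\{\Lambda_{gj}(s)+\omega(s-t)\}.
\]
This function does not depend on $\eps$, tends to $\infty$ as $|t|\to\infty$, and vanishes exactly on $\mathcal T_{gj}$. By \eqref{eq:R}, the bound $R(T)\ge-C\eps$ implies $\Lambda^\circ(T)\le2(C+\bar v)\eps$. The other trips therefore arrive in the sets $\{0<\Lambda^\circ_{gj}\le2(C+\bar v)\eps\}$. These sets are bounded and decrease to the empty set as $\eps\to0$, so their measures tend to zero. The arrival rate is at most $\bar\mu$ and $\dot R^+\le1$, which proves the claim.

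Finally, Taylor's theorem gives $H(x)\ge(x-1)^2/\{2(1+x)\}$ for $x\ge0$. By the Cauchy--Schwarz inequality and \eqref{eq:entropy},
\[
\Big(\int_J|\dot w_e|\Big)^2\le2\int_J(1+\dot\sigma_e)\cdot\int H(\dot\sigma_e)\le2(2|J|+C)\int H(\dot\sigma_e)=o(1).\qquad\square
\]

\subsection{Proof of Proposition~\ref{pro:qrp}}\label{prf:qrp}
A commuter's clock-in time $s$ attains the maximum in \eqref{eq:R}. Hence $R(T)\le\eps\{v(s)-\omega(s-T)\}$, which gives $S(q)\ge\underline S(q)$.

By \eqref{eq:queue}, the total equilibrium delay is
\begin{equation}\label{eq:total}
\int W\dd q=\sum_e\mu_e\int w_e(1+\dot w_e)\dd z=\sum_e\mu_e\int w_e\dd z.
\end{equation}
Let $\widehat W$ be the total delay of the probe of a reference trip, as in Appendix~\ref{prf:cut}. If the reference trip enters link $e$ at time $z$, then by Proposition~\ref{pro:cut} its probe enters during $[z-LC\eps,z]$. The probe's delay there is at most $w_e(z)+\int_{z-LC\eps}^z|\dot w_e|$. Fix a bounded interval $J$ that contains $[z-LC,z]$ for all such $z$. Reference inflow rates are at most $\mu_e$, so \eqref{eq:total} and Lemma~\ref{lem:slow} yield
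\begin{equation}\label{eq:probe}
\int\widehat W\dd\hq\le\int W\dd q+LC\eps\sum_e\mu_e\int_J|\dot w_e|=\int W\dd q+\eps\,o(1).
\end{equation}

We now apply, in turn, the equality in \eqref{eq:C1}, then \eqref{eq:C2}, and then the inequality \eqref{eq:C1} for the probes:
\begin{align*}
\int\{W+\eps F-R(T)\}\dd q&=\sum_g\lambda_gN_g-\sum_i\kappa_iX_i\\
&\le\sum_g\lambda_g\widehat N_g-\sum_i\kappa_i\widehat X_i\ \le\ \int\widehat W\dd\hq-\eps S(\hq).
\end{align*}
Substituting \eqref{eq:probe} and dividing by $\eps$ gives $\int\{R(T)/\eps-F\}\dd q\ge S(\hq)-o(1)$. Since $\int W\dd q\le QC\eps$, the proposition follows.\hfill$\square$

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:corridor}}\label{prf:main}
Choose $\eta\in(0,1)$ with $\eta S^*\le\delta/4$. Use the network scheme for Theorem~\ref{thm:main} and the corridor scheme for Theorem~\ref{thm:corridor}. An equilibrium exists by Proposition~\ref{pro:exist}. By Propositions~\ref{pro:fb}, \ref{pro:cut}, and~\ref{pro:qrp}, we can choose $\eps$ so that every equilibrium satisfies
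\begin{equation}\label{eq:half}
w_e\le\delta/2\ \text{ for all }e,\qquad S(q)\ge\underline S(q)\ge S^*-\delta/2.
\end{equation}
This proves (i) and (ii).

Property (iii) is immediate for the corridor scheme. For the network scheme, Lemma~\ref{lem:ref} gives $\sum_gu_gN_g\le\sum_gu_g\widehat N_g\le S(\hq)\le S^*$. Since $P_j\ge v_{gj}-u_g$, charges net of allowances equal
\[
(1-\eps)\int\{P_j(s)-F\}\dd q\ \ge\ (1-\eps)\Big\{S(q)-\sum_gu_gN_g\Big\}\ \ge\ -\delta.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:menu}}\label{prf:menu}
Fix the scheme $(a,m)$ of Appendix~\ref{prf:main}, and let $\Gamma$ be a common Lipschitz constant of the $a_j$. Take a compact interval outside which every $v_{gj}-a_j$ is negative. Cover it by start times with spacing $d$, and set $a_{jk}\equiv a_j(t_k)$. The resulting charge
\[
a^d_j(s)\equiv\min_k\{a_{jk}+\Gamma|s-t_k|\}
\]
is at least $a_j$ everywhere, and at most $a_j+\Gamma d$ on the interval. Capping it at $a_j+\Gamma d$ affects only choices with negative gains, and so does not change the equilibria. We may thus assume $a\le a^d\le a+\Gamma d$. Equilibria exist by Proposition~\ref{pro:exist}.

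Suppose that equilibria $(q^n,\rho^n,r^n)$ violate (i) or (ii) along a sequence $d_n\to0$. Because $a^d\ge a$, the objects $\bar V$, $\mathcal P_0$, and $\mathcal T_0$ defined for $a$ in Appendix~\ref{prf:exist} serve for every $n$. Applying \eqref{eq:rate} to pairs of used departure times shows that the rates of $q^n$ are at most $\bar\mu/(1-\omega)$. Also $\rho^n_g,r^n_i\le\bar V$, since a positive value requires a commuter with $U=\rho_g^n+r_i^n$.

A subsequence therefore converges, weakly in the flow, to some $(q,\rho,r)$. By Step 2 of Appendix~\ref{prf:exist}, the delays converge uniformly, and so do the gains $U$ on $\mathcal G\times\mathcal P_0\times\mathcal T_0$. Conditions \eqref{eq:pop} and \eqref{eq:land}, the inequality in \eqref{eq:choice}, and the identity $\int(\rho_g+r_i-U)\dd q=0$ all pass to the limit. Hence $q$ is an equilibrium flow under $(a,m)$, and $\underline S(q^n)\to\underline S(q)$.

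A clock-in time that is optimal under $a^{d}$ comes within $\Gamma d$ of the maximum in \eqref{eq:R}. Thus $S(q^n)\ge\underline S(q^n)-Q\Gamma d_n/\eps$. By \eqref{eq:half}, properties (i) and (ii) hold for large $n$ along the subsequence, a contradiction.\hfill$\square$

\section{Examples for Theorem~\ref{thm:limits}}\label{app:examples}
In all three examples, $\omega=3/4$, capacities are $1$, and all populations and land areas are $100$. Let
\[
v_1(s)\equiv1+(1-|s|)/4,\qquad v_2(s)\equiv1+(1-|s|)/2.
\]
Each route is a single link and is open to a single type. The first best therefore delivers commuters at rate $1$ on link $e$ exactly when $v(t)>f_e$. The welfare loss is the sum of three nonnegative terms: the loss from deviating from these arrival rates, the total queueing delay, and the loss from waiting. The last is at least $(s-T)/4$ per commuter.

\medskip
\emph{(i) Exact optimality.} Take one link with $f=1$ and one type with gain $v_2$, so that $S^*=1/2$. An equilibrium that attains $S^*$ has no queue, and its commuters have mass $2$. Hence $\rho=r=0$, and $U\le0$ for all trips on the uncongested link. The empty flow is then also an equilibrium, and its surplus is $0$.

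\medskip
\emph{(ii) Route choice.} Add a parallel link with $f=1/2$. Suppose that a commuter arrives at time $t$ by the long link. Any trip that arrives at $t$ by the short link must then have a delay of at least $(1-m)/2$. For almost every $t$, therefore, either the long link delivers nobody, or the short link delivers commuters at rate $1$ with at least this delay. The loss is at least
\[
\int_{-1}^1\min\Big\{\frac{1-|t|}2,\ \frac{1-\bar m}2\Big\}\dd t>0.
\]

\medskip
\emph{(iii) Fixed residences.} Take two locations, each joined to the workplace by its own link with $f=1$. Type $g\in\{1,2\}$ has gain $v_g$ and must live at location $g$. In any equilibrium there are constants $k_g$, which absorb rents and allowances, such that
\[
v_g(s)-a(s)-\omega(s-T)-W\le k_g
\]
for every trip on link $g$ and every $s\ge T$, with equality for commuters.

Suppose that the loss tends to zero along a sequence of schemes and equilibria. Then both arrival rates tend to $1$ in $L^1[-1,1]$, and total delay and total waiting tend to zero. Hence, for some $\nu\to0$, every subinterval of $[-1,1]$ of length $\nu$ contains the arrival time of a commuter of each type with $W+(s-T)\le\nu$.

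Choose a commuter of type 1 whose clock-in time $s$ tends to $0$. Then $k_1\le v_1(s)-a(s)$. A worker of type 2 can arrive during $[s-\nu,s]$ with a delay of at most $\nu$ and clock in at $s$. Hence $k_2\ge v_2(s)-a(s)-2\nu$, and so
\[
\liminf\,(k_2-k_1)\ge v_2(0)-v_1(0)=1/4.
\]
The same argument with the types exchanged and $s\to1/2$ gives
\[
\limsup\,(k_2-k_1)\le v_2(1/2)-v_1(1/2)=1/8,
\]
a contradiction.\hfill$\square$

\end{document}
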